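\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{\bf A Matrix Finsler's Lemma without Structural Assumptions,\\ with Extensions to Several Equations}
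\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix Finsler's lemma of van Waarde and Camlibel decides whether a quadratic matrix equation implies a quadratic matrix inequality, under assumptions that make the equation linear. We remove all of these assumptions. For an arbitrary real symmetric equation, the non-strict implication is characterized by an inertia test and one linear matrix inequality, and the strict implication by additional subspace inclusions. We then consider several equations in an unknown with $k$ columns. Let $\mu$ be the least number of positive eigenvalues of a nontrivial combination of their coefficient matrices. For two equations whose pencil has simple eigenvalues there is a sharp threshold. There are no solutions if $\mu<k$, the non-strict implication is coNP-hard to decide if $\mu=k$, and it is equivalent to its vector counterpart, and decidable in polynomial time, if $\mu>k$. For $r$ arbitrary equations and $k\geq2$, the equivalence holds whenever $\mu>rk$. The result for one equation is applied to data-driven stabilization.
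\end{abstract}

\section{Introduction}

Many questions in direct data-driven control are questions about implications between quadratic matrix relations. One relation describes the systems that are consistent with the measurements, and another expresses the design objective. When both are quadratic matrix inequalities (QMI's), the matrix S-lemma \cite{vWCM} and its refinements \cite{vWCET,KS} convert the implication into a linear matrix inequality (LMI).

For exact data the first relation is an equation. This led van Waarde and Camlibel \cite{vWC} to ask when a quadratic matrix equation implies a strict or non-strict QMI. Their matrix Finsler's lemma answers the non-strict question under three structural assumptions. Further versions were obtained in \cite[Thm.~4.8]{vWCET} and by Meijer et al.\ \cite{Meijer}. To our knowledge, the coefficient matrix of the equation is semidefinite in all of them. Such an equation is equivalent to a linear one, so constraints like $Z^\top Z=I$ or $Z^\top JZ=J$ are excluded. General answers are available when the unknown is a \emph{vector}: see Xia, Wang and Sheu \cite{XWS} for the non-strict case and Wang, Sheu and Nguyen \cite{WSN} for the strict case.

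In this paper we answer the question of \cite{vWC} for all real symmetric coefficient matrices (Theorems~\ref{t:main} and \ref{t:strict}). The main step is an exact description of the vectors that lie in the graph of some solution. We then turn to the non-strict implication for several equations, where a matrix unknown behaves differently from a vector. Two vector equations can always be handled in polynomial time \cite{GP}. For two matrix equations whose pencil has simple eigenvalues, we find the exact inertia threshold above which the problem reduces to the vector problem, and we prove coNP-hardness at the threshold (Theorem~\ref{t:two}). For any number of arbitrary equations we obtain the same reduction under a stronger inertia condition, which is of the optimal order (Theorem~\ref{t:many}).

\emph{Outline}: Section~\ref{sec:recap} collects known results and formulates the problem. Section~\ref{sec:one} treats one equation and Section~\ref{sec:several} treats several. Section~\ref{sec:data} gives an application to data-driven stabilization.

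\section{Recap of Finsler's lemmas and problem formulation}
\label{sec:recap}

Let $k,\ell\geq1$ and $d:=k+\ell$. Symmetric matrices $M\in\R^{d\times d}$ are partitioned so that $M_{11}$ is $k\times k$. For $Z\in\R^{\ell\times k}$ we write
$$
q_M(Z):=\begin{bmatrix}I\\Z\end{bmatrix}^\top
\begin{bmatrix}M_{11}&M_{12}\\M_{12}^\top&M_{22}\end{bmatrix}
\begin{bmatrix}I\\Z\end{bmatrix},
\qquad E:=\begin{bmatrix}I_k&0\\0&0\end{bmatrix}.
$$
The numbers of positive and negative eigenvalues of a symmetric matrix or form are denoted by $n_+$ and $n_-$.

\subsection{Vector and matrix versions}

\begin{proposition}[Finsler's lemma \cite{Finsler}; see also \cite{vWC}]
\label{p:finsler}
Let $M$ and $N$ be symmetric.
\begin{enumerate}
\item[(a)] We have $x^\top Mx>0$ for all $x\neq0$ with $x^\top Nx=0$ if and only if $M-\alpha N>0$ for some $\alpha\in\R$.
\item[(b)] Let $N$ be indefinite. We have $x^\top Mx\geq0$ for all $x$ with $x^\top Nx=0$ if and only if $M-\alpha N\geq0$ for some $\alpha\in\R$.
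\end{enumerate}
\end{proposition}

The corresponding statements for a matrix unknown are
\begin{align}
q_M(Z)&\geq0\quad\text{for all $Z$ with }q_N(Z)=0,\label{NS}\\
q_M(Z)&>0\quad\text{for all $Z$ with }q_N(Z)=0.\label{ST}
\end{align}

\begin{proposition}[Matrix Finsler's lemma {\cite[Thm.~1]{vWC}}]
\label{p:old}
Suppose that
\begin{enumerate}
\item[1)] $M_{12}=0$ and $M_{22}\leq0$;
\item[2)] $N_{22}\leq0$ and $N_{11}=N_{12}N_{22}^+N_{12}^\top$, where $N_{22}^+$ is the pseudo-inverse;
\item[3)] some $G$ satisfies $N_{22}G=N_{12}^\top$ and $M_{11}+G^\top M_{22}G>0$.
\end{enumerate}
Then \eqref{NS} is equivalent to the existence of $\alpha\in\R$ with $M-\alpha N\geq0$.
\end{proposition}

\subsection{Problem formulation}

Assumptions 2) and 3) give $N=\begin{bmatrix}G&I\end{bmatrix}^\top N_{22}\begin{bmatrix}G&I\end{bmatrix}\leq0$, so the equation reads $N_{22}(G+Z)=0$. Our first problem is to characterize \eqref{NS} and \eqref{ST} for arbitrary symmetric $M$ and $N$. Our second problem concerns symmetric $N_1,\dots,N_r$ and the statement
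\begin{equation}
\label{MS}
q_M(Z)\geq0\quad\text{for all $Z$ with }q_{N_1}(Z)=\dots=q_{N_r}(Z)=0.
\end{equation}
We ask when it is equivalent to the vector statement
\begin{equation}
\label{VS}
x^\top Mx\geq0\quad\text{for all }x\in\cC:=\{x\in\R^d\mid x^\top N_1x=\dots=x^\top N_rx=0\}.
\end{equation}

Both problems have a geometric form. Call a subspace \emph{isotropic} if all the forms under consideration vanish identically on it, and put $\cW:=\{0\}\times\R^\ell$. By passing to graphs, the solutions $Z$ correspond bijectively to the isotropic complements of $\cW$ in $\R^d$. Define
$$
\cR:=\left\{\begin{bmatrix}\xi\\Z\xi\end{bmatrix}\ \middle|\ \xi\neq0\text{ and $Z$ is a solution}\right\}\subseteq\cC\setminus\cW .
$$
Then \eqref{NS} and \eqref{MS} say that $x^\top Mx\geq0$ on $\cR$, and \eqref{ST} says that $x^\top Mx>0$ on $\cR$. In particular, \eqref{MS} and \eqref{VS} are equivalent if $\cR$ is dense in $\cC$. This passage from matrices to vectors is used for inequality constraints in \cite{vWCM,vWCET}. Our task is to determine $\cR$, or its closure, for equations.

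\section{The matrix Finsler's lemma for an arbitrary equation}
\label{sec:one}

In this section $r=1$ and $N_1=N$. We put
$$
\nu:=\max\{n_+(N),n_-(N)\},\qquad \rho:=\rank\begin{bmatrix}N_{12}^\top&N_{22}\end{bmatrix}.
$$
A scalar multiplier cannot work for every $N$. For instance, the scalar equation $2z=0$ implies $-z^2\geq0$, but $-z^2-2\alpha z$ is not a nonnegative function for any $\alpha$. The following definition will turn out to capture all exceptions.

\begin{definition}
The matrix $N$ is \emph{flat} if it is semidefinite, or if it is indefinite with $\rank N=2$ and $N_{22}=0$.
\end{definition}

To a flat $N$ whose equation is solvable we attach a subspace $\cL$. If $N$ is semidefinite, then $\cL:=\ker N$. Otherwise $N=ab^\top+ba^\top$ with independent vectors $a=(a_1,a_2)$ and $b=(b_1,b_2)$. Since $N_{22}=0$, we can label them so that $a_2=0$. The equation is then equivalent to $b_1+Z^\top b_2=0$, solvability forces $b_2\neq0$, and we put $\cL:=\ker b^\top$. In both cases, $Z$ is a solution if and only if its graph lies in $\cL$.

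\begin{theorem}[General matrix Finsler's lemma]
\label{t:main}
Let $M,N\in\R^{d\times d}$ be symmetric. The equation $q_N(Z)=0$ is solvable if and only if $\nu\leq\rho$. In that case the following statements hold.
\begin{enumerate}
\item[(a)] If $N$ is not flat, then \eqref{NS} holds if and only if $M-\alpha N\geq0$ for some $\alpha\in\R$.
\item[(b)] If $N$ is flat and $\im H=\cL$, then \eqref{NS} holds if and only if $H^\top MH\geq0$. Moreover, \eqref{ST} holds if and only if $H^\top(M-\beta E)H\geq0$ for some $\beta>0$.
\end{enumerate}
\end{theorem}

Part (b) is elementary, and the substance of the theorem is (a). For $k=1$, the indefinite flat matrices give the exception found in \cite{XWS}. A special case of the solvability criterion is \cite[Thm.~3.2(e)]{vWCET}, and related rank formulas over $\C$ appear in \cite{Tian}.

\subsection{Vectors in the graph of a solution}

We need three lemmas. In this section $\perp$ refers to the bilinear form at hand, not to the Euclidean inner product. The \emph{radical} of a form on a space $\cE$ is $\cK:=\cE^\perp$. For the form $N$ we have $\cK=\ker N$, $\cW^\perp=\ker\begin{bmatrix}N_{12}^\top&N_{22}\end{bmatrix}$ and $\rho=\dim\cW-\dim(\cW\cap\cK)$.

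\begin{lemma}
\label{l:solv}
Let $\langle\cdot,\cdot\rangle$ be a symmetric form on a finite-dimensional real space $\cE$, with radical $\cK$. A subspace $\cW\subseteq\cE$ has an isotropic complement if and only if
$$
\max\{n_+,n_-\}\leq\rho:=\dim\cW-\dim(\cW\cap\cK).
$$
\end{lemma}

\begin{proof}
For the ``only if'' part, let $\cV$ be an isotropic complement. Then $\cV\oplus(\cW\cap\cK)$ is isotropic of codimension $\rho$. It meets every definite subspace trivially, so $n_\pm\leq\rho$.

For the ``if'' part, let $\cW_0:=\cW\cap\cW^\perp$ and write $\cW=\cW_1\oplus\cW_0$. The form is nondegenerate on $\cW_1$, so $\cE=\cW_1\oplus\cW_1^\perp$. Choose decompositions
$$
\cW_1^\perp=\cW_0\oplus\cG,\qquad \cG=\cG_0\oplus\cG_1,\qquad \cW_0=\cW_2\oplus(\cW\cap\cK),
$$
where $\cG_0:=\cG\cap\cW_0^\perp$. Since $\cW_0\cap\cG^\perp=\cW\cap\cK$, the form pairs $\cG_1$ and $\cW_2$ nondegenerately. Take dual bases $g_1,\dots,g_s$ and $w_1,\dots,w_s$. Replace each $g\in\cG_0$ by $g-\sum_j\langle g,g_j\rangle w_j$, and each $g_i$ by $g_i-\frac12\sum_j\langle g_i,g_j\rangle w_j$. With respect to $\cG_0$, $\cW_1$, $\cG_1\oplus\cW_2$ and $\cW\cap\cK$, the form now has the matrix
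$$
\diag\left(S,\ J,\ \begin{bmatrix}0&I_s\\I_s&0\end{bmatrix},\ 0\right)
$$
with $J$ nonsingular. Thus $n_\pm=s+n_\pm(S)+n_\pm(J)$ and $\rho=s+n_+(J)+n_-(J)$. The hypothesis becomes $n_\pm(S)\leq n_\mp(J)$. By diagonalizing $S$ and $J$ we find a linear map $Y:\cG_0\to\cW_1$ with $S+Y^\top JY=0$. Then $\cG_1\oplus\{g+Yg\mid g\in\cG_0\}$ is an isotropic complement of $\cW$.
\end{proof}

\begin{lemma}
\label{l:reach}
Suppose that $\nu\leq\rho$. Put $\cU:=\cW$ if $\nu<\rho$ and $\cU:=\cW+\cK$ if $\nu=\rho$. Then
\begin{equation}
\label{reach}
\cR=(\cK\setminus\cW)\ \cup\ \big(\cC\setminus(\cW^\perp\cup\cU)\big).
\end{equation}
\end{lemma}

\begin{proof}
Both sides lie in $\cC\setminus\cW$, so fix $x$ in this set. An isotropic subspace containing $x$ lies in $x^\perp$. Hence $x\in\cR$ requires $x^\perp+\cW=\R^d$, which means that $x\in\cK$ or $x\notin\cW^\perp$. Assume this, and define
$$
\cE':=x^\perp,\qquad \cW':=(\cW\cap x^\perp)\oplus\R x.
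$$
The isotropic complements of $\cW$ that contain $x$ are exactly the spaces $\R x\oplus\cV'$, where $\cV'$ is an isotropic complement of $\cW'$ in $\cE'$. By Lemma~\ref{l:solv}, $x\in\cR$ if and only if $\nu'\leq\rho'$, where primes refer to $(\cE',\cW')$.

If $x\in\cK$, then $\cE'=\R^d$ and $\cW'\cap\cK=(\cW\cap\cK)\oplus\R x$. Thus $\nu'=\nu$ and $\rho'=\rho$, so $x\in\cR$.

Now let $x\notin\cW^\perp$. Splitting off a plane of signature $(1,1)$ that contains $x$ shows that $\nu'=\nu-1$ and that $\cE'$ has radical $\cK'=\cK\oplus\R x$. We have $\dim\cW'=\ell$ and $\cW'\cap\cK'=(\cW\cap\cK')\oplus\R x$. Therefore
$$
\rho'=\ell-1-\dim(\cW\cap\cK')=
\begin{cases}\rho-1&\text{if }x\notin\cW+\cK,\\ \rho-2&\text{if }x\in\cW+\cK.\end{cases}
$$
So $\nu'\leq\rho'$ fails precisely if $\nu=\rho$ and $x\in\cW+\cK$. This proves \eqref{reach}.
\end{proof}

\begin{lemma}
\label{l:cone}
Let $\cC$ be the zero set of an indefinite quadratic form and let $\cS$ be a proper subspace. Then $\cC\cap\cS$ is nowhere dense in $\cC$, unless $\cS$ is an isotropic hyperplane. In the latter case the form has rank two.
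\end{lemma}

\begin{proof}
By indefiniteness there is a $y\in\cC\setminus\cK$. For $x\in\cK$ and $\varepsilon\neq0$ we have $x+\varepsilon y\in\cC\setminus\cK$. Hence the smooth hypersurface $\cC\setminus\cK$ is dense in $\cC$. If the closed set $\cC\cap\cS$ has an interior point relative to $\cC$, then $\cS$ contains an open piece of this hypersurface. So $\cS$ is a hyperplane, the piece is open in $\cS$, and the form vanishes on $\cS$. The existence of an isotropic hyperplane forces $n_\pm\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The solvability criterion is Lemma~\ref{l:solv}, and the ``if'' parts of (a) and (b) are immediate. We prove the ``only if'' parts.

(a) The matrix $N$ is indefinite. The subspace $\cW^\perp$ is proper, because its codimension is $\rho\geq\nu\geq1$. The subspace $\cU$ is also proper, because $\cW+\cK=\R^d$ implies $\rho=\rank N>\nu$.

We claim that neither is an isotropic hyperplane. Otherwise $\rank N=2$. If $\cU$ is isotropic, then so is $\cW$. If $\cW^\perp$ is an isotropic hyperplane, then $\cW\subseteq\cW^\perp$, since $\cW+\cW^\perp=\R^d$ would give $\cW^\perp\subseteq\cK$ and $\rank N\leq1$. In both cases $N_{22}=0$, so $N$ is flat. This contradiction proves the claim.

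By Lemmas~\ref{l:reach} and \ref{l:cone}, $\cR$ is dense in $\cC$. Thus \eqref{NS} implies \eqref{VS}, and Proposition~\ref{p:finsler}(b) provides $\alpha$.

(b) Solvability gives $\cL+\cW=\R^d$. Every $x\in\cL\setminus\cW$ therefore lies in a complement of $\cW$ contained in $\cL$. Hence $\cR=\cL\setminus\cW$, which is dense in $\cL$, and \eqref{NS} gives $H^\top MH\geq0$. If \eqref{ST} holds, then in addition $\ker H^\top MH\subseteq\ker H^\top EH$. It follows that $H^\top MH\geq\beta H^\top EH$ for small $\beta>0$.
\end{proof}

\subsection{The strict inequality}

For non-flat $N$, the strict statement cannot be reduced to the non-strict one by subtracting $\beta E$. To see this, take $J=\diag(1,-1)$, $N=\diag(J,-J)$ and $M=\diag(0,I_2)$. Every solution of $Z^\top JZ=J$ satisfies $Z^\top Z>0$, but hyperbolic rotations have arbitrarily small singular values. Moreover, $x^\top Mx=0$ at the point $x=(1,1,0,0)$ of $\cC\setminus\cW$. We thus need the exact formula \eqref{reach}.

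To a subspace $\cF$ we attach subspaces $\cF_1,\cF_2$, according to the restriction of the form $N$ to $\cF$:
\begin{itemize}
\item if it is semidefinite, then $\cF_1=\cF_2$ is its radical;
\item if it is indefinite of rank two, then $\cF_1,\cF_2$ are its two isotropic hyperplanes;
\item if it is indefinite of rank at least three, then $\cF_1=\cF_2=\cF$.
\end{itemize}

\begin{theorem}[Strict matrix Finsler's lemma]
\label{t:strict}
Suppose that $\nu\leq\rho$ and that $N$ is not flat. Let $\cU$ be as in Lemma~\ref{l:reach}. Then \eqref{ST} holds if and only if there is an $\alpha\in\R$ such that $M-\alpha N\geq0$ and $\cF:=\ker(M-\alpha N)$ satisfies
\begin{enumerate}
\item[(i)] $\cF\cap\ker N\subseteq\cW$;
\item[(ii)] for each $j\in\{1,2\}$, $\cF_j\subseteq\cW^\perp$ or $\cF_j\subseteq\cU$.
\end{enumerate}
It suffices to test (i) and (ii) for one arbitrary $\alpha$ with $M-\alpha N\geq0$.
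\end{theorem}

\begin{proof}
By Theorem~\ref{t:main}, feasibility of $M-\alpha N\geq0$ is necessary. Fix any feasible $\alpha$. On $\cC$ we have $x^\top Mx=x^\top(M-\alpha N)x$, so \eqref{ST} is equivalent to $\cR\cap\cF=\emptyset$. By \eqref{reach}, this is equivalent to (i) together with
\begin{equation}
\label{cover}
\cC\cap\cF\subseteq\cW^\perp\cup\cU.
\end{equation}
In the first two cases of the list, $\cC\cap\cF=\cF_1\cup\cF_2$. A subspace contained in the union of two subspaces lies in one of them, so \eqref{cover} is equivalent to (ii). In the third case, Lemma~\ref{l:cone} shows that two proper subspaces of $\cF$ cannot cover $\cC\cap\cF$. Again \eqref{cover} is equivalent to (ii).
\end{proof}

In the example above, $\alpha=0$ gives $\cF=\cW^\perp$, and both conditions hold. For $k=1$, a characterization of \eqref{ST} through the minimizers of the Lagrangian is given in \cite[Thm.~6]{WSN}.

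\subsection{Scalar multipliers}

We now relate Theorem~\ref{t:main} to Proposition~\ref{p:old}. For semidefinite $N$ we use the following known fact (cf.\ \cite{Meijer}): $M-\alpha N\geq0$ is feasible provided that
\begin{equation}
\label{kernelcond}
x^\top Mx\geq0\text{ on }\ker N,\quad\text{and}\quad Mx=0\text{ for all $x\in\ker N$ with }x^\top Mx=0.
\end{equation}
It follows by applying Proposition~\ref{p:finsler}(a) on a complement of $\ker M\cap\ker N$.

In the setting of Proposition~\ref{p:old}, $\ker N$ consists of the vectors $x=(\xi,\eta-G\xi)$ with $N_{22}\eta=0$. If \eqref{NS} holds, then $x^\top Mx\geq0$ for these vectors by Theorem~\ref{t:main}(b). Taking $\xi=0$ gives $M_{22}\eta=0$, so $x^\top Mx=\xi^\top(M_{11}+G^\top M_{22}G)\xi$. This vanishes only if $\xi=0$, and then $Mx=0$. Hence \eqref{kernelcond} holds, and Proposition~\ref{p:old} is recovered.

The next result shows that part (a) of Theorem~\ref{t:main} cannot be extended to any other nonzero $N$ with a solvable equation.

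\begin{corollary}
Let $N\neq0$ and $\nu\leq\rho$. Then \eqref{NS} is equivalent to feasibility of $M-\alpha N\geq0$ for every symmetric $M$ if and only if $N$ is not flat.
\end{corollary}

\begin{proof}
The ``if'' part is Theorem~\ref{t:main}(a). If $N$ is flat and indefinite, then $M=-bb^\top$ satisfies \eqref{NS}, while the lower right block of $M-\alpha N$ is $-b_2b_2^\top\neq0$. If $N$ is semidefinite, choose nonzero $u\in\ker N$ and $v\in\im N$. Then $M=uv^\top+vu^\top$ satisfies \eqref{NS}, while $u^\top(M-\alpha N)u=0$ and $(M-\alpha N)u\neq0$. In neither case can $M-\alpha N$ be positive semidefinite.
\end{proof}

For the matrices $M$ that arise from Lyapunov inequalities, the strict statement is a single LMI. The following is a counterpart for equations of \cite[Thm.~3.6]{KS}.

\begin{corollary}
\label{c:lyap}
Let $M_{12}=0$, $M_{22}\leq0$, $N_{22}\neq0$ and $\nu\leq\rho$. Then \eqref{ST} holds if and only if $M-\alpha N\geq\beta E$ for some $\alpha\in\R$ and $\beta>0$.
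\end{corollary}

\begin{proof}
The ``if'' part is clear, so assume \eqref{ST}. If $N$ is flat, then it is semidefinite. By Theorem~\ref{t:main}(b), the form $M-2\beta E$ is nonnegative on $\ker N$ for some $\beta>0$. Any $x\in\ker N$ with $x^\top(M-\beta E)x=0$ then lies in $\cW$, and the structure of $M$ gives $(M-\beta E)x=0$. So \eqref{kernelcond} applies to $M-\beta E$.

If $N$ is not flat, take $\alpha$ with $M-\alpha N\geq0$. If $\alpha=0$, then $M_{22}=0$, so $M_{11}>0$ by \eqref{ST} and we are done. Let $\alpha\neq0$ and note that $\alpha N_{22}\leq M_{22}\leq0$. For $\eta\in\ker N_{22}$ we get $M_{22}\eta=0$. Hence $(0,\eta)\in\ker(M-\alpha N)$, which gives $N_{12}\eta=0$. Therefore $q_M(Z)$ and $q_N(Z)$ do not change when the columns of $Z$ are projected orthogonally onto $\im N_{22}$. As $N_{22}$ is definite on its image, the projected solutions form a compact set. Thus there is a $\beta>0$ with $q_M(Z)\geq\beta I$ for all solutions. It remains to apply Theorem~\ref{t:main}(a) to $M-\beta E$.
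\end{proof}

\section{Several equations}
\label{sec:several}

For $\alpha\in\R^r$ write $N(\alpha):=\sum_i\alpha_iN_i$, and define
$$
\mu:=\min_{\alpha\neq0}n_+(N(\alpha)).
$$
Replacing $\alpha$ by $-\alpha$ shows that also $n_-(N(\alpha))\geq\mu$ for $\alpha\neq0$. In particular, $2\mu\leq d$.

Complexity statements refer to rational data, with $k$ and $\ell$ part of the input. By Grigoriev and Pasechnik \cite{GP}, real solvability of a fixed number of scalar quadratic equations is decidable in polynomial time. Now \eqref{VS} fails exactly if $x^\top Mx=-1$ for some $x\in\cC$. Hence \eqref{VS} is decidable in polynomial time for fixed $r$. This argument does not apply to \eqref{MS}, which involves $rk(k+1)/2$ scalar equations.

\subsection{A sharp threshold for two equations}

We call the pair $(N_1,N_2)$ \emph{simple} if $\det N(\alpha)$ is a product of $d$ pairwise independent complex linear forms. A generic pair is simple. After a change of basis of the pencil, $N_1$ is then invertible and $N_1^{-1}N_2$ has distinct eigenvalues $\lambda_1,\dots,\lambda_d$. In a suitably scaled complex eigenbasis the two forms become
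\begin{equation}
\label{diagform}
\textstyle\sum_iy_i^2\quad\text{and}\quad\sum_i\lambda_iy_i^2 .
\end{equation}
It follows that $N_1x$ and $N_2x$ are independent at every nonzero complex common zero $x$. In other words, the two quadrics form a smooth complete intersection.

\begin{theorem}
\label{t:two}
Let $r=2$ and consider simple pairs $(N_1,N_2)$.
\begin{enumerate}
\item[(a)] If $\mu<k$, then the two equations have no common solution.
\item[(b)] If $\mu>k$, then they have a common solution, and \eqref{MS} is equivalent to \eqref{VS} for every symmetric $M$. In particular, \eqref{MS} is decidable in polynomial time.
\item[(c)] On the instances with $\mu=k$, deciding \eqref{MS} is coNP-hard. This remains true if $N_1$ and $N_2$ are diagonal, $M_{12}=0$ and $M_{22}\leq0$.
\end{enumerate}
\end{theorem}

The proof uses three known results.

\begin{proposition}
\label{p:tools}
The following statements hold.
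\begin{enumerate}
\item[(a)] (Amer; see \cite[Prop.~2.3]{CT}.) Two real quadratic forms $f,g$ vanish on a common real subspace of dimension $j$ if and only if $f+tg$ vanishes on a subspace of dimension $j$ over the field $\R(t)$.
\item[(b)] (Witt \cite[Satz~22]{Witt}.) A nondegenerate quadratic form over $\R(t)$ in at least three variables that is indefinite for all but finitely many real $t$ has a nontrivial zero over $\R(t)$.
\item[(c)] (\cite[Lems.~A.3, A.4]{CT}; see also \cite[Lem.~2.1]{JS}.) For a smooth complete intersection of two quadrics in $d\geq2k+2$ variables, the variety of common isotropic subspaces of dimension $k$ is smooth and is connected over $\C$.
\end{enumerate}
\end{proposition}

The next lemma is known for smooth intersections \cite[Lem.~5.6]{JS}. We need it without smoothness, and include the short argument.

\begin{lemma}
\label{l:amer}
Let $f,g$ be real quadratic forms in at least $2j+1$ variables, with $n_\pm(f+tg)\geq j$ for all $t\in\R$. Then $f$ and $g$ vanish on a common real subspace of dimension $j$.
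\end{lemma}

\begin{proof}
Over $\R(t)$, decompose $f+tg$ into a radical of dimension $s$, a sum of $w$ hyperbolic planes, and a form $h$ without nontrivial zeros. Suppose that $s+w<j$. Then $h$ has at least $2j+1-s-2w\geq3$ variables. The decomposition can be evaluated at all but finitely many real $t$, and there $n_\pm(h)\geq j-w\geq1$. This contradicts Proposition~\ref{p:tools}(b). Hence $s+w\geq j$, and Proposition~\ref{p:tools}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}]
(a) Let $\alpha$ run over the unit circle. Where $N(\alpha)$ is singular, its determinant has a simple zero, so exactly one eigenvalue vanishes and this eigenvalue changes sign. The minimum $\mu$ is therefore attained at a nonsingular $N(\alpha)$. A nonsingular form with an isotropic subspace of dimension $k$ has $n_+\geq k$. So solvability implies $\mu\geq k$.

\medskip
(b) Here $d\geq2k+2$, and $\cC\neq\{0\}$ by Lemma~\ref{l:amer}. It suffices to show that $\cR$ is dense in $\cC$. Let $F$ be the variety of isotropic subspaces of dimension $k$.

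\emph{Step 1: every nonzero $x\in\cC$ lies in a real member of $F$.} The space $\{y\mid x^\top N_1y=x^\top N_2y=0\}$ has codimension two, and $x$ lies in the radical of both restricted forms. Choose a complement of $\R x$ in this space. It has dimension $d-3\geq2(k-1)+1$, and on it every nontrivial combination has $n_\pm\geq\mu-2\geq k-1$. By Lemma~\ref{l:amer} it contains an isotropic subspace of dimension $k-1$. Adding $\R x$ proves the claim.

\emph{Step 2: some complex member of $F$ is a graph.} For a $d\times k$ matrix $V$, let $\pi(V)$ be the determinant of its first $k$ rows. Then $\im V$ is a graph if and only if $\pi(V)\neq0$. In the coordinates \eqref{diagform} we have $\pi=\sum_{\cI}c_{\cI}\pi_{\cI}$, where $\pi_{\cI}$ is the $k\times k$ minor with row set $\cI$. Fix $\cI$ with $c_{\cI}\neq0$, and a set $\cJ\supseteq\cI$ of $2k+1$ indices. Put $\gamma_i:=0$ for $i\notin\cJ$, and choose $\gamma_i\in\C$ with
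$$
\gamma_i^2=\prod_{j\in\cJ\setminus\{i\}}(\lambda_i-\lambda_j)^{-1}\qquad(i\in\cJ).
$$
By Lagrange interpolation, $\sum_i\gamma_i^2\lambda_i^e=0$ for $0\leq e\leq2k-1$. Hence the matrix $V$ with entries $\gamma_i\lambda_i^{a}$, $0\leq a\leq k-1$, has isotropic image, and $\pi_{\cI}(V)\neq0$ by Vandermonde's formula. The same holds for $SV$, for every $S=\diag(s_i)$ with $s_i=\pm1$. Since
$$
2^{-d}\sum_S\Big(\prod_{i\in\cI}s_i\Big)\pi(SV)=c_{\cI}\pi_{\cI}(V)\neq0,
$$
one of the spaces $\im SV$ is a graph.

\emph{Step 3: the graphs are dense in $F(\R)$.} By Proposition~\ref{p:tools}(c), $F(\C)$ is a connected complex manifold. Since $F$ is smooth and defined over $\R$, every real point has a holomorphic chart in which $F(\R)$ is the set of points with real coordinates. If $\pi$ vanished on a nonempty open subset of $F(\R)$, the identity theorem would make it vanish on all of $F(\C)$. This contradicts Step 2.

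By Steps 1 and 3, every nonzero $x\in\cC$ lies in a subspace that is a limit of graphs of real solutions. Hence $x$ is in the closure of $\cR$.

\medskip
(c) Let $\ell=k+1$. Label the first $k$ coordinates by the odd integers $a\in\{1,3,\dots,2k-1\}$ and the others by the even integers $e\in\{0,2,\dots,2k\}$. Put
$$
w_i:=(-1)^i\binom{2k}{i},\qquad N_1:=\diag(w_i),\qquad N_2:=\diag(iw_i).
$$
This pair is simple. Up to a scalar, $w$ is the only vector that satisfies $\sum_iw_if(i)=0$ for all polynomials $f$ of degree at most $2k-1$. Let $\omega(t):=\prod_a(t-a)$, and let $\varphi_a(t):=\omega(t)/((t-a)\omega'(a))$ be the Lagrange polynomials of the odd nodes. The matrix $Z_0:=(\varphi_a(e))_{e,a}$ has no zero entries. It solves both equations, because $\sum_iw_i\,i^j\varphi_a(i)\varphi_b(i)=0$ for $j=0,1$. By (a) and $2\mu\leq2k+1$, we have $\mu=k$.

We claim that the solutions are exactly the matrices $SZ_0S'$, where $S$ and $S'$ are diagonal sign matrices. (This is an instance of the classical description of maximal subspaces on two quadrics \cite{Reid}.) These matrices are clearly solutions. Conversely, let $Z$ be a solution, and put $D_1:=-\diag(w_a)>0$, $D_2:=\diag(w_e)>0$, $\Lambda_1:=\diag(a)$ and $\Lambda_2:=\diag(e)$. Then
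$$
Z^\top D_2Z=D_1,\qquad Z^\top D_2(\Lambda_2Z-Z\Lambda_1)=0.
$$
So $Z$ has rank $k$ and $\Lambda_2Z-Z\Lambda_1$ has rank at most one. Thus $Z_{ea}=u_ev_a/(e-a)$ for some vectors $u$ and $v$. Equivalently, $Z_{ea}=\sigma_e\varphi_a(e)\tau_a$ for some $\sigma_e$ and $\tau_a$, where $\tau_a\neq0$ because $Z$ has rank $k$. Dividing entry $(a,b)$ of the two equations by $\tau_a\tau_b$ gives
$$
\sum_{c\text{ odd}}w_c\tau_c^{-2}f(c)+\sum_{e\text{ even}}w_e\sigma_e^2f(e)=0
$$
for $f=\varphi_a\varphi_b$ and $f=t\varphi_a\varphi_b$. These polynomials span those of degree at most $2k-1$. Hence all $\sigma_e^2$ and $\tau_c^{-2}$ are equal, which proves the claim.

Now take a graph on $k+1$ vertices with Laplacian $\Gamma$, and an integer $\kappa\geq1$. Deciding whether some cut has at least $\kappa$ edges is NP-complete \cite{GJS}. Put $\Delta:=\diag(\varphi_1(e))$ and $Y:=\Delta^{-1}Z_0$, so that the first column of $Y$ consists of ones. With $h:=\tr(\Gamma)\tr(Y^\top Y)$, define
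$$
M_{11}:=\diag\big(4\kappa-1,\ (h+h^2)I_{k-1}\big),\qquad M_{12}:=0,\qquad M_{22}:=-\Delta^{-1}\Gamma\Delta^{-1}.
$$
These data are rational and computable in polynomial time. We have
$$
q_M(SZ_0S')=S'(M_{11}-R)S',\qquad R:=Y^\top S\Gamma SY.
$$
Here $\|R\|\leq h$, and the first diagonal entry of $R$ is four times the size of the cut defined by $S$. If this cut has at least $\kappa$ edges, then the first diagonal entry of $M_{11}-R$ is negative. Otherwise that entry is at least one, and its Schur complement is at least $(h+h^2)I-hI-h^2I=0$. So \eqref{MS} holds if and only if no cut has $\kappa$ or more edges.
\end{proof}

Simplicity cannot be dropped from (b). Let $k=5$ and consider the real and imaginary parts of $Y^\top Y=D$, where $Y\in\C^{4\times5}$ and $D$ is the diagonal matrix of the fifth roots of unity. These are two real equations in the stacked real and imaginary parts of $Y$. Every open half-plane bounded by a line through the origin contains at least two of the roots, so $\mu\geq4+2>k$. Yet there is no solution, since $\rank Y^\top Y\leq4$. As $\cC\neq\{0\}$, the matrix $M=-I$ satisfies \eqref{MS} but not \eqref{VS}.

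Also, \eqref{VS} cannot be replaced in (b) by feasibility of $M-N(\alpha)\geq0$. Let $N_1$ and $N_2$ be block diagonal with blocks $\diag(1,-1)$ and $\left[\begin{smallmatrix}0&j\\j&0\end{smallmatrix}\right]$, respectively, for $j=1,\dots,k+1$. This pair is simple and $\mu=k+1$. There is a $\gamma$ such that $\|u\|^2\leq\gamma\|v\|^2$ for all $(u,v)\in\cC$ with $u\in\R^2$. So $M=\diag(-I_2,\gamma I)$ satisfies \eqref{VS}, but the first $2\times2$ block of $M-N(\alpha)$ always has trace $-2$.

\subsection{Any number of equations}

For larger $\mu$, neither simplicity nor the restriction to two equations is needed. Call $x\in\cC$ \emph{regular} if $N_1x,\dots,N_rx$ are independent. We use the following result from Agrachev and Sachkov \cite[Ch.~20]{AS}.

\begin{proposition}
\label{p:AS}
If every nontrivial combination of $r$ real quadratic forms has at least $r$ negative eigenvalues, then the forms have a regular common zero.
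\end{proposition}

\begin{theorem}
\label{t:many}
Let $k\geq2$ and let $N_1,\dots,N_r$ be symmetric matrices with $\mu>rk$. Then the equations have a common solution, and \eqref{MS} is equivalent to \eqref{VS} for every symmetric $M$. For fixed $r$, \eqref{MS} is thus decidable in polynomial time.
\end{theorem}

\begin{proof}
For $x\in\cC$ put $\cT_x:=\{y\mid x^\top N_iy=0\text{ for all }i\}$. Restricting the forms to $\cT_x$ lowers $\mu$ by at most $r$.

We first prove the following claim by induction on $k\geq1$, for any ambient dimension $d$ and any subspace $\cW$ of codimension $k$: if $\mu>rk$, then every regular $x_0\in\cC$ is in the closure of $\cR$. By Proposition~\ref{p:AS}, the claim implies that $\cW$ has an isotropic complement.

Near $x_0$, the set $\cC$ is a manifold of dimension $d-r$, with tangent space $\cT_{x_0}$ at $x_0$. Suppose that a neighborhood of $x_0$ in $\cC$ lies in a hyperplane $\ker c^\top$. Then $c^\top$ vanishes on $\cT_{x_0}$, so $c=N(\alpha)x_0$ for some $\alpha\neq0$. For $x$ in the neighborhood,
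$$
(x-x_0)^\top N(\alpha)(x-x_0)=-2c^\top x=0.
$$
Passing to tangent directions shows that the form $N(\alpha)$ vanishes on $\cT_{x_0}$. This gives $\mu\leq r$, a contradiction. Hence every neighborhood of $x_0$ in $\cC$ contains a nonempty relatively open set $\Omega$ of regular points outside $\cW$. If $k=1$, then $\Omega\subseteq\cR$ and the claim follows.

Let $k\geq2$. For $\alpha\neq0$, the subspace $\{x\mid x^\top N(\alpha)w=0\text{ for all }w\in\cW\}$ has codimension at least $\rank N(\alpha)-k\geq2\mu-k\geq2r$. The union of these subspaces over the unit sphere of $\R^r$ is a semialgebraic set of dimension at most $(r-1)+(d-2r)<d-r$. So we can pick $x\in\Omega$ outside this union. The functionals $x^\top N_i$ are then independent on $\cW$, which gives $\cT_x+\cW=\R^d$. Thus $\cW':=(\cW\cap\cT_x)\oplus\R x$ has codimension $k-1$ in $\cT_x$. Since $\mu-r>r(k-1)$, the induction hypothesis yields an isotropic complement $\cV'$ of $\cW'$ in $\cT_x$. Then $\R x\oplus\cV'$ is an isotropic complement of $\cW$, so $x\in\cR$. This proves the claim.

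It remains to show that the regular points are dense in $\cC$. Let $x\in\cC$. Since $k\geq2$, we have $\mu-r>r$. By Proposition~\ref{p:AS}, the forms restricted to $\cT_x$ have a regular common zero $y$. Then $x+\varepsilon y\in\cC$ for all $\varepsilon$. On $\cT_x$, the functionals $(x+\varepsilon y)^\top N_i$ equal $\varepsilon y^\top N_i$. So $x+\varepsilon y$ is regular for $\varepsilon\neq0$, and $\cR$ is dense in $\cC$.
\end{proof}

We do not know the best bound on $\mu$ in Theorem~\ref{t:many}, but its order $rk$ cannot be lowered. Suppose that $s:=\lfloor r(k-1)/4\rfloor\geq1$, and let $\ell:=2s+r-1$. Let $Q(\alpha)$ be the $(s+r-1)\times s$ matrix of multiplication by the polynomial $\sum_i\alpha_it^{i-1}$, and take
$$
N(\alpha)=\diag\left(\sum_i\alpha_iS_i,\ \begin{bmatrix}0&Q(\alpha)\\Q(\alpha)^\top&0\end{bmatrix}\right)
$$
with symmetric $k\times k$ matrices $S_i$. Then $\mu\geq s$ and $\cC\neq\{0\}$. The tuples $(S_1,\dots,S_r)$ that admit a solution form a polynomial image of $\R^{\ell\times k}$, and $k\ell<rk(k+1)/2$. For generic $S_i$ there is thus no solution, and $M=-I$ satisfies \eqref{MS} but not \eqref{VS}.

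\section{Data-driven stabilization under an equality noise model}
\label{sec:data}

Consider state and input samples $X_-,X_+\in\R^{n\times T}$ and $U_-\in\R^{m\times T}$ that satisfy
$$
X_+=A_sX_-+B_sU_-+W_-,
$$
where $A_s$, $B_s$ and the noise $W_-$ are unknown. Suppose we know that $q_\Phi(W_-^\top)=0$ for a given symmetric $\Phi\in\R^{(n+T)\times(n+T)}$, on which no sign condition is imposed. The choice $\Phi=\diag(0,-I)$ gives exact data. Other choices prescribe the sample covariance of the noise, or a symmetrized sample autocorrelation.

The systems consistent with the data are those for which $Z=\begin{bmatrix}A&B\end{bmatrix}^\top$ solves $q_N(Z)=0$, where
$$
N:=\begin{bmatrix}I&X_+\\0&-X_-\\0&-U_-\end{bmatrix}\Phi\begin{bmatrix}I&X_+\\0&-X_-\\0&-U_-\end{bmatrix}^\top .
$$
Following \cite{vWCM}, we call the data \emph{informative for quadratic stabilization} if some $K$ and $P=P^\top>0$ satisfy $P-(A+BK)P(A+BK)^\top>0$ for all consistent $(A,B)$.

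\begin{theorem}
Assume that $N_{22}\neq0$. The data are informative for quadratic stabilization if and only if there exist $P=P^\top>0$, $L\in\R^{m\times n}$, $\alpha\in\R$ and $\beta>0$ such that
\begin{equation}
\label{LMI}
\begin{bmatrix}P-\beta I&0&0&0\\0&-P&-L^\top&0\\0&-L&0&L\\0&0&L^\top&P\end{bmatrix}
-\alpha\begin{bmatrix}N&0\\0&0\end{bmatrix}\geq0 .
\end{equation}
In that case, $K=LP^{-1}$ stabilizes every consistent system.
\end{theorem}

\begin{proof}
The equation $q_N(Z)=0$ is solved by the true system, so $\nu\leq\rho$. For fixed $K$ and $P>0$, the Lyapunov inequality holds for all consistent systems exactly if \eqref{ST} holds with
$$
M=\diag\left(P,\ -\begin{bmatrix}I\\K\end{bmatrix}P\begin{bmatrix}I\\K\end{bmatrix}^\top\right).
$$
By Corollary~\ref{c:lyap}, this is equivalent to $M-\alpha N\geq\beta E$ for some $\alpha\in\R$ and $\beta>0$. With $L=KP$, the matrix $M-\alpha N-\beta E$ is the Schur complement of the last diagonal block in \eqref{LMI}.
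\end{proof}

The form of \eqref{LMI} is due to \cite{vWCM}, and its necessity for exact data is \cite[Thm.~2]{vWC}. With a multiplier of arbitrary sign, it is thus necessary and sufficient for every equality noise model with $N_{22}\neq0$.

\begin{thebibliography}{99}

\bibitem{vWCM}
H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From noisy data to feedback controllers: non-conservative design via a matrix S-lemma,'' \emph{IEEE Transactions on Automatic Control}, vol.~67, 2022. arXiv:2006.00870.

\bibitem{vWCET}
H.~J. van Waarde, M.~K. Camlibel, J.~Eising, and H.~L. Trentelman, ``Quadratic matrix inequalities with applications to data-based control,'' \emph{SIAM Journal on Control and Optimization}, vol.~61, 2023. arXiv:2203.12959.

\bibitem{KS}
T.~Kaminaga and H.~Sasahara, ``Data informativity under data perturbation,'' \emph{IEEE Transactions on Automatic Control}, early access, 2026. arXiv:2505.01641.

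\bibitem{vWC}
H.~J. van Waarde and M.~K. Camlibel, ``A matrix Finsler's lemma with applications to data-driven control,'' arXiv:2103.13461, 2021.

\bibitem{Meijer}
T.~J. Meijer et al., ``A unified non-strict Finsler lemma,'' \emph{IEEE Control Systems Letters}, vol.~8, pp.~1955--1960, 2024.

\bibitem{XWS}
Y.~Xia, S.~Wang, and R.-L. Sheu, ``S-lemma with equality and its applications,'' \emph{Mathematical Programming}, vol.~156, 2016. arXiv:1403.2816.

\bibitem{WSN}
M.-C. Wang, R.-L. Sheu, and H.-Q. Nguyen, ``Last two pieces of the puzzle for unsolvability of a system of two quadratic (in)equalities,'' arXiv:2608.30571, 2026.

\bibitem{GP}
D.~Grigoriev and D.~V. Pasechnik, ``Polynomial-time computing over quadratic maps I: sampling in real algebraic sets,'' \emph{Computational Complexity}, vol.~14, pp.~20--52, 2005.

\bibitem{Finsler}
P.~Finsler, ``\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen,'' \emph{Commentarii Mathematici Helvetici}, vol.~9, pp.~188--192, 1936.

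\bibitem{Tian}
Y.~Tian, ``Closed-form formulas for calculating the extremal ranks and inertias of a quadratic matrix-valued function and their applications,'' arXiv:1301.2567, 2013.

\bibitem{CT}
J.-L. Colliot-Th\'el\`ene, ``Retour sur l'arithm\'etique des intersections de deux quadriques,'' with an appendix by A.~Kuznetsov, \emph{Journal f\"ur die reine und angewandte Mathematik}, vol.~806, 2024. arXiv:2208.04121.

\bibitem{Witt}
E.~Witt, ``Theorie der quadratischen Formen in beliebigen K\"orpern,'' \emph{Journal f\"ur die reine und angewandte Mathematik}, vol.~176, pp.~31--44, 1937.

\bibitem{JS}
L.~Ji and F.~Suzuki, ``Arithmetic and birational properties of linear spaces on intersections of two quadrics,'' arXiv:2402.18857, 2024.

\bibitem{Reid}
M.~Reid, \emph{The complete intersection of two or more quadrics}, Ph.D. thesis, University of Cambridge, 1972.

\bibitem{GJS}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoretical Computer Science}, vol.~1, pp.~237--267, 1976.

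\bibitem{AS}
A.~A. Agrachev and Yu.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

\end{thebibliography}

\end{document}
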